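# Exact Sparsity without Convexity: Randomized ℓ₁ Regularization and the Smoothed Complexity of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for large-scale sparse learning often assume that the primal and dual solutions are both sparse. We show that random $\ell_1$ weights force this property, even without convexity. If the weights fluctuate at scale $\sigma$, then with high probability *every* stationary point of a smooth problem in a fixed $\ell_1$ ball has $O(\sigma^{-2}\log(1/\sigma))$ nonzero coordinates, whatever the dimension. In a general-sum game, the weights become one payoff shock per pure strategy. We prove that all exact Nash equilibria are then sparse, and that their worst-case expected number is $\exp\Theta(\sigma^{-2}\log(1/\sigma))$. The unmodified Lemke–Howson algorithm finds one in $\exp O(\sigma^{-2}\log(1/\sigma))$ expected pivots. Thus shocks of arbitrarily small constant size make that algorithm quasi-polynomial on every bimatrix game, although independent noise on every payoff entry leaves the problem PPAD-hard. Under the randomized exponential time hypothesis for PPAD, no algorithm improves the exponent $2$.

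## 1. Introduction

Regularized empirical risk minimization with $n$ examples and $d$ features can be written as

$$
\max_{\lambda\ge0}\ \min_{w\ge0}\ g(w)-h(\lambda)-w^\top A\lambda, \tag{1}
$$

where $A$ is the data matrix and signed variables are split into two nonnegative parts. Zhang, Yang, Jin and Zhou (2015) proposed to project $A$ randomly and to put an $\ell_1$ penalty on both $w$ and $\lambda$. Their guarantees require both optimal vectors to be nearly sparse. They argued that this is to be expected when an accurate sparse model exists.

That premise can fail. Suppose every example is the all-ones vector with label $+1$, so that a single feature classifies perfectly. With the squared hinge loss and the elastic net, the solution spreads evenly over all features and all examples. Uniform penalties cannot break this symmetry. This paper establishes the following principle:

> If the weights of the $\ell_1$ penalty are random, then all solutions of bounded $\ell_1$-norm are exactly sparse, whether or not the problem is convex.

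To make this precise, put $z=(w,\lambda)\in\mathbb R^N$ and $F(z)=(\nabla g(w)-A\lambda,\ \nabla h(\lambda)+A^\top w)$. The optimality conditions of (1) read

$$
z\ge0,\qquad F(z)\ge0,\qquad z^\top F(z)=0. \tag{2}
$$

We study (2) for an arbitrary smooth map $F$, which covers the stationary points of nonconvex minimization and of nonconvex-nonconcave min-max problems. With a product of simplices in place of the orthant, the same conditions describe the Nash equilibria of a finite game.

The consequences are strongest for games. A bimatrix game with $N$ strategies can have $2^{\Omega(N)}$ equilibria, and the Lemke–Howson algorithm can need $2^{\Omega(N)}$ pivots. We add one random number to the payoff of each pure strategy, of size at most a small constant $\varepsilon$ with high probability. Afterwards all exact equilibria have polylogarithmic support, and both their expected number and the expected number of pivots are quasi-polynomial.

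Our bounds depend on the noise scale $\sigma$ and not on $N$. Some bounds of this kind are easy, because the noise typically leaves only $e^{O(1/\sigma)}$ strategies undominated. That argument gives exponentially large supports and doubly exponentially many equilibria, and it says nothing when the noise is small compared with the payoffs. We improve both estimates by an exponential and show that the resulting count is sharp.

## 2. Related Work

Sampling from a dense solution gives a sparse approximate one. This idea of Maurey (Pisier, 1981) yields $\varepsilon$-equilibria with support $O(\varepsilon^{-2}\log N)$ in zero-sum games (Althöfer, 1994; Lipton and Young, 1994) and in bimatrix games (Lipton et al., 2003). Daskalakis et al. (2024) remove the dependence on $N$ for a relaxed notion of equilibrium. These results assert that some approximate solution is sparse. Ours concerns all exact solutions of a nearby problem, and therefore also constrains algorithms that make no attempt to be sparse.

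Spielman and Teng (2004) introduced smoothed analysis for the simplex method. Later work sharpened their bound (Bach and Huiberts, 2025), avoided perturbing the matrix (Bach et al., 2025), and treated the Lasso path (Li and Singer, 2018). All of these problems are convex.

For general bimatrix games, the main known results are negative. The algorithm of Lemke and Howson (1964) is exponential in the worst case (Savani and von Stengel, 2006). Chen et al. (2009) record the conjecture that its smoothed complexity is polynomial, and refute it unless PPAD $\subseteq$ RP. Boodaghians et al. (2020) show that finding an equilibrium stays PPAD-hard, under randomized reductions, when each entry receives independent noise of small constant size. There is no conflict with our result, because our noise is constant along each row of the first player's matrix and each column of the second player's.

Several of our ingredients are classical. Random penalty weights appear in the randomized Lasso (Meinshausen and Bühlmann, 2010). Gumbel shocks underlie the logit equilibrium of McKelvey and Palfrey (1995), where they are private; here they are part of the game. Integral formulas for the number of equilibria of Gaussian random games are due to McLennan (2005). Our main new tool, Lemma 2, combines Maurey's sampling with the idea of predictive coding (Rissanen, 1984).

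## 3. Algorithm

Let $G_1,\dots,G_N$ be independent standard Gumbel variables, so that $\Pr\{G_j\le t\}=\exp(-e^{-t})$. Given a penalty level $\gamma$ and a scale $\sigma>0$, assign coordinate $j$ the weight $\gamma_j=\gamma-\sigma G_j$ and solve

$$
z_j\ge0,\qquad F_j(z)+\gamma_j\ge0,\qquad z_j\,(F_j(z)+\gamma_j)=0,\qquad j\in[N]. \tag{3}
$$

For (1), this adds a weighted $\ell_1$ penalty on both $w$ and $\lambda$. The matrix $A$ is untouched.

Now consider a game with $\kappa\ge2$ players, whose strategy sets $\mathcal N_1,\dots,\mathcal N_\kappa$ partition $[N]$. In the *shocked game*, a player who chooses $j$ receives an extra payoff $\sigma G_j$. We write a mixed profile as one vector $z\in\mathbb R^N$, and put $S_u=S\cap\mathcal N_u$ for $S\subseteq[N]$.

For two players, we run the Lemke–Howson algorithm on the shocked game, with any missing label $\ell$ fixed in advance. The shocked game is almost surely nondegenerate. Indeed, a tie among $s+1$ responses to a mixed strategy of support size $s$ confines their shocks to one of finitely many hyperplanes.

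We use the following standard description of the algorithm on nondegenerate games (von Stengel, 2002). No profile is visited twice. Each pivot other than the first and the last ends at a profile whose support $S$ and set $B$ of pure best responses satisfy

$$
\ell\in S,\qquad B=(S\setminus\{\ell\})\cup\{j\}\ \text{ for some } j\notin S,\qquad |B_1|=|S_2|,\quad |B_2|=|S_1|. \tag{4}
$$

A pivot from such a profile solves linear systems of order $O(|S|)$ and performs a ratio test. It costs $O(N|S|+|S|^3)$ arithmetic operations.

## 4. Main Results

We state the assumptions first and the guarantees afterwards. The letters $c$ and $C$ denote positive absolute constants.

### 4.1 Assumptions

**Assumptions about (3).** Fix $R>0$ and let $\mathcal Z=\{z\ge0:\|z\|_1\le R\}$. The map $F$ is twice continuously differentiable near $\mathcal Z$, and on $\mathcal Z$,

$$
|\partial_iF_j|\le L,\qquad |\partial_i\partial_lF_j|\le L/R\qquad\text{for all } i,j,l. \tag{5}
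$$

We put $T=\max(2,LR/\sigma)$. If $F(z)=Qz+q$, then $L$ can be taken as the largest absolute entry of $Q$. Nothing is assumed about $q$, or about the rank or spectrum of $Q$.

**Assumptions about games.** Payoffs lie in $[-1,1]$ before the shocks are added, and $\sigma\le1/2$. The upper bounds remain valid if each strategy $j$ also carries an arbitrary fixed bonus $b_j\in\mathbb R$, and we prove them in that form.

### 4.2 Theoretical Guarantees

#### 4.2.1 Sparse Solutions

**Theorem 1.** *Let $X_k$ be the number of solutions of (3) in $\mathcal Z$ with exactly $k$ nonzero coordinates. Then*

$$
\mathbb E X_k\le 2^{-k}\,T^{CT^2}\qquad\text{for all } k\ge0.
$$

*Consequently, with probability at least $1-\delta$, every solution in $\mathcal Z$ has $O(T^2\log T+\log(1/\delta))$ nonzero coordinates.*

The same holds for equilibria.

**Theorem 2.** *Let $X_k$ be the number of Nash equilibria of the shocked game whose support has total size $k$. There is a constant $C_\kappa$, depending only on the number of players, such that*

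$$
\mathbb E X_k\le 2^{-k}\,(1/\sigma)^{C_\kappa/\sigma^2}.
$$

*Hence the expected number of equilibria is at most $(1/\sigma)^{C_\kappa/\sigma^2}$. With probability at least $1-\delta$, all of them have support size $O_\kappa(\sigma^{-2}\log(1/\sigma)+\log(1/\delta))$.*

The count also applies to the profiles visited on the way to an equilibrium.

**Theorem 3.** *For every bimatrix game and every fixed missing label, the Lemke–Howson algorithm finds an exact equilibrium of the shocked game in at most $(1/\sigma)^{C/\sigma^2}$ expected pivots and $N(1/\sigma)^{C/\sigma^2}$ expected arithmetic operations.*

Since $\Pr\{|G_j|>t\}\le2e^{-t}$, we obtain the following statement for small shocks.

**Corollary 1.** *Consider a bimatrix game with $N\ge4$. Let $0<\varepsilon\le1$ and $\sigma=\varepsilon/(4\log N)$. With probability at least $1-3/N$, no payoff changes by more than $\varepsilon/2$, and every equilibrium of the shocked game has support size*

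$$
O\big(\varepsilon^{-2}\log^2N\,\log(\varepsilon^{-1}\log N)\big).
$$

*The expected numbers of equilibria and of Lemke–Howson pivots are at most $N^{O(\varepsilon^{-2}\log N\,\log(\varepsilon^{-1}\log N))}$.*

On this event, every equilibrium of the shocked game is an $\varepsilon$-equilibrium of the original game. For fixed $\varepsilon$, enumerating small supports also lists all exact equilibria of the shocked game in quasi-polynomial time.

#### 4.2.2 Lower Bounds

The count in Theorem 2 is sharp, including the logarithm in the exponent.

**Theorem 4.** *For every sufficiently small $\sigma$, there is a bimatrix game with identical payoffs in $[-1,1]$ whose shocked version has at least $(1/\sigma)^{c/\sigma^2}$ equilibria in expectation.*

The support bound is sharp up to logarithmic factors. For an odd prime $n$, take the zero-sum game whose entry $H_{ij}$ is the Legendre symbol of $i-j$ modulo $n$. Then $H\mathbf 1=H^\top\mathbf 1=0$ and $HH^\top=H^\top H=nI-\mathbf 1\mathbf 1^\top$. If $G$ collects the row shocks, the vector $(\mathbf 1-\sigma H^\top G)/n$ sums to one and makes the row player indifferent. By Bernstein's inequality, it is positive with high probability when $n\log n\le c/\sigma^2$. The same applies to the other player. So for a suitable $n$, the unique equilibrium has support size $\Omega(\sigma^{-2}/\log(1/\sigma))$.

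The exponent $2$ in Theorem 3 is conditionally optimal among all algorithms. Rubinstein (2016) proved that, under the exponential time hypothesis for PPAD, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium takes time $N^{\log^{1-o(1)}N}$. Suppose shocked games could be solved in expected time $\mathrm{poly}(N)\exp(\sigma^{-a})$ with $1\le a<2$, reading digits of the shocks on demand. Choosing $\sigma$ as in Corollary 1 would give an $\varepsilon$-equilibrium in randomized time $\exp O(\log^aN)$. This contradicts the randomized form of the hypothesis.

#### 4.2.3 Gaussian Shocks

The results are not peculiar to the Gumbel distribution.

**Theorem 5.** *Let $N\ge3$, and let the $G_j$ be standard Gaussian. Then Theorems 1–3 hold, with larger constants, after $\sigma$ is replaced by $\sigma/\sqrt{\log N}$ in their bounds and in the definition of $T$.*

### 4.3 More Results Under Stronger Assumptions

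When (1) is convex-concave, $F$ is monotone, meaning that $\langle F(z)-F(z'),z-z'\rangle\ge0$. The logarithm in Theorem 1 then disappears.

**Theorem 6.** *If $F$ is monotone on $\mathcal Z$ and $k\ge36T^2$, then with probability at least $1-e^{-k/6}$, every solution of (3) in $\mathcal Z$ has fewer than $k$ nonzero coordinates.*

This gives a rigorous form of the premise of Zhang et al. (2015). For labels $y_j=\pm1$, features $\|x_j\|_\infty\le1$ and $0\le\alpha\le1$, let

$$
\Phi(w)=\frac12\sum_{j=1}^n(1-y_jx_j^\top w)_+^2+\|w\|_1+\frac\alpha2\|w\|_2^2.
$$

After splitting signs, minimizing $\Phi$ is problem (1) with $g(w)=\mathbf 1^\top w+\frac\alpha2\|w\|_2^2$ and $h(\lambda)=\frac12\|\lambda\|_2^2-\mathbf 1^\top\lambda$.

**Corollary 2.** *Let $0<\gamma\le1$ and $\sigma=\gamma/(2\log(2N/\delta))$. With probability at least $1-2\delta$, all weights lie in $[\gamma/2,3\gamma/2]$, and every solution $(\widehat w,\widehat\lambda)$ of (3) satisfies*

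$$
\|\widehat w\|_0+\|\widehat\lambda\|_0=O\big(\gamma^{-2}(\min\Phi)^2\log^2(2N/\delta)\big).
$$

## 5. Analysis

This section proves Theorems 1–4. The remaining proofs are in the appendix.

### 5.1 Proof of Theorem 1

Define

$$
\mu_j(z)=\exp\Big(-\frac{F_j(z)+\gamma}{\sigma}\Big),\qquad \Lambda(z)=\sum_{j=1}^N\mu_j(z),
$$

and, for $i\in K\subseteq[N]$,

$$
p_i^K(z)=\frac{\mu_i(z)}{\sum_{j\in K}\mu_j(z)}.
$$

We first express the expected number of solutions as an integral.

**Lemma 1.** *For nonempty $S\subseteq[N]$, the expected number of solutions of (3) in $\mathcal Z$ with support $S$ is*

$$
\sigma^{-|S|}\int\big|\det(\partial_iF_j(z))_{i,j\in S}\big|\ e^{-\Lambda(z)}\prod_{j\in S}\mu_j(z)\,dz_S,
$$

*where the integral runs over the points of $\mathcal Z$ with support $S$.*

The difficulty is to sum over supports. A union bound would cost a factor $N$ per coordinate. If $z$ did not depend on the support, the products $\prod_a p_{i_a}^{[N]}(z)$ would sum to one over all tuples of indices. The next lemma bounds the cost of this dependence.

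**Lemma 2.** *Fix weights $\omega_1,\dots,\omega_k\ge0$ with sum at most $R$, and nonempty sets $K_1,\dots,K_k\subseteq[N]$. For $\mathbf i\in K_1\times\dots\times K_k$, put $z(\mathbf i)=\sum_a\omega_ae_{i_a}$. Then*

$$
\sum_{\mathbf i}\ \prod_{a=1}^kp_{i_a}^{K_a}\big(z(\mathbf i)\big)\le e^k\,T^{CT^2}.
$$

We now combine the two lemmas. Let $k\ge1$. Hadamard's inequality bounds the determinant by $(L\sqrt k)^k$. Each support of size $k$ corresponds to $k!$ ordered tuples, and

$$
\frac{e^{-\Lambda}}{k!}\prod_a\mu_{i_a}=\frac{\Lambda^ke^{-\Lambda}}{k!}\prod_ap_{i_a}^{[N]}\le\prod_ap_{i_a}^{[N]}.
$$

The weights range over a simplex of volume $R^k/k!\le(eR/k)^k$. Applying Lemma 2 at each point of this simplex gives

$$
\mathbb EX_k\le\big(e^2T/\sqrt k\big)^k\,T^{CT^2}.
$$

Maximizing over $k$ shows that $(2a/\sqrt k)^k\le e^{2a^2/e}$, and so

$$
(a/\sqrt k)^k\le2^{-k}e^{a^2}\qquad\text{for all } a>0. \tag{6}
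$$

This proves the bound on $\mathbb EX_k$ after enlarging $C$. The case $k=0$ is trivial. Summing over large $k$ and applying Markov's inequality gives the support bound. ∎

### 5.2 Proof of Lemma 1

A point $z$ with support $S$ solves (3) exactly when $G_j\le-\log\mu_j(z)$ for all $j$, with equality on $S$. At $-\log\mu_j$, the Gumbel distribution function is $e^{-\mu_j}$ and the density is $\mu_je^{-\mu_j}$.

Let $\Psi(z)=(-\log\mu_j(z))_{j\in S}$. Conditioning on $G_S$, the expected count is

$$
\mathbb E\sum_{z\in\Psi^{-1}(G_S)}\ \prod_{j\notin S}e^{-\mu_j(z)}.
$$

The area formula states that $\int\sum_{z\in\Psi^{-1}(t)}f(z)\,dt=\int f\,|\det D\Psi|\,dz$ for a $C^1$ map $\Psi$ and measurable $f\ge0$. We apply it with $f=e^{-\Lambda}\prod_{j\in S}\mu_j$. ∎

### 5.3 Proof of Lemma 2

We need a sampling estimate.

**Lemma 3.** *Let $z\in\mathcal Z$ and $r=\|z\|_1>0$. Let $z^m$ be the average of $m$ independent vectors, each equal to $re_i$ with probability $z_i/r$. Then for every $j$ and $\theta>0$,*

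$$
\mathbb E\exp\Big(\frac\theta\sigma\,|F_j(z^m)-F_j(z)|\Big)\le2\exp\Big(\frac{2\theta T}m+\frac{\theta^2T^2}{2m}\Big).
$$

The plan is to reveal the entries of $\mathbf i$ in a random order, predicting each from those already seen. A position with $\omega_a=0$ does not affect $z(\mathbf i)$, so its factor sums to one. We may therefore assume that all weights are positive. Let $r$ be their sum.

Draw positions $a_1,a_2,\dots$ independently with probabilities $\omega_a/r$. Define

$$
z^0(\mathbf i)=0,\qquad z^m(\mathbf i)=\frac rm\sum_{t\le m}e_{i_{a_t}}.
$$

Let $m(a)$ be the number of draws before position $a$ first appears, and set

$$
\pi(\mathbf i)=\prod_ap_{i_a}^{K_a}\big(z^{m(a)}(\mathbf i)\big).
$$

The vector $z^{m(a)}(\mathbf i)$ involves only positions that appear before $a$. Summing out the entries in reverse order of first appearance gives $\sum_{\mathbf i}\pi(\mathbf i)=1$, and hence $\sum_{\mathbf i}\mathbb E\pi(\mathbf i)=1$.

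Now fix $\mathbf i$, and write $z=z(\mathbf i)$ and $z^m=z^m(\mathbf i)$. With $a=a_{m+1}$, let

$$
Y_m=\log p_{i_a}^{K_a}(z)-\log p_{i_a}^{K_a}(z^m).
$$

The $k$ times $m(a)$ are distinct, and $Y_m\le1+(Y_m-1)_+$. Jensen's inequality therefore gives

$$
\log\frac{\prod_ap_{i_a}^{K_a}(z)}{\mathbb E\pi(\mathbf i)}\le\mathbb E\sum_aY_{m(a)}\le k+\sum_{m\ge0}\mathbb E(Y_m-1)_+. \tag{7}
$$

It remains to bound the last series. Put $\Delta_j=|F_j(z^m)-F_j(z)|/\sigma$. Again with $a=a_{m+1}$, the definition of $p^{K_a}$ gives

$$
Y_m\le V_m:=\Delta_{i_a}+\log\sum_{j\in K_a}p_j^{K_a}(z)\,e^{\Delta_j},
$$

and $V_m\ge0$. For $\theta\ge1$, convexity yields

$$
e^{\theta V_m/2}\le\frac12e^{\theta\Delta_{i_a}}+\frac12\sum_{j\in K_a}p_j^{K_a}(z)\,e^{\theta\Delta_j}.
$$

The draw $a_{m+1}$ is independent of $z^m$, so Lemma 3 implies, for $m\ge1$,

$$
\mathbb Ee^{\theta V_m/2}\le2\exp\Big(\frac{2\theta T}m+\frac{\theta^2T^2}{2m}\Big). \tag{8}
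$$

**Bounding the terms with $m\le T^2$.** By (5), $V_0\le2T$. For $m\ge1$, inequality (8) with $\theta=1$ and Jensen's inequality give $\mathbb EV_m\le2+3T^2/m$. These terms sum to $O(T^2\log T)$.

**Bounding the terms with $m>T^2$.** Take $\theta=\sqrt m/T$. The right side of (8) is then at most $2e^{3/2}$. Since $x^4\le24e^x$ for $x\ge0$,

$$
\mathbb E(Y_m-1)_+\le\mathbb EV_m^4=O(T^4/m^2).
$$

These terms sum to $O(T^2)$.

Thus (7) gives $\prod_ap_{i_a}^{K_a}(z(\mathbf i))\le e^kT^{CT^2}\,\mathbb E\pi(\mathbf i)$ for every $\mathbf i$. Summing over $\mathbf i$ proves the lemma. ∎

### 5.4 Proof of Lemma 3

Start from the average of $m$ copies of $z$, and replace the copies by the random vectors one at a time. Every intermediate point lies in $\mathcal Z$. Each increment has mean zero, is independent of the current point, and has $\ell_1$-norm at most $2R/m$. Taylor's theorem and (5) give

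$$
|\mathbb EF_j(z^m)-F_j(z)|\le m\cdot\frac L{2R}\Big(\frac{2R}m\Big)^2\le\frac{2\sigma T}m.
$$

Changing one sample changes $F_j(z^m)/\sigma$ by at most $2T/m$. By the bounded differences inequality,

$$
\mathbb E\exp\Big(\pm\frac\theta\sigma\big(F_j(z^m)-\mathbb EF_j(z^m)\big)\Big)\le\exp\Big(\frac{\theta^2T^2}{2m}\Big).
$$

Combine the two bounds with $e^{|x|}\le e^x+e^{-x}$. ∎

### 5.5 Proof of Theorems 2 and 3

Let $f_j(z)$ be the expected payoff of strategy $j$ before bonuses and shocks, extended multilinearly to $\mathbb R^N$. Take $F_j=-f_j-b_j$, $\gamma=0$ and $R=\kappa$.

On $\mathcal Z$, a nonzero partial derivative of $f_j$ of order one or two is bounded by a product of $\kappa-2$ or $\kappa-3$ players' total masses. These masses sum to at most $\kappa$, so the product is at most $e^3$. Thus (5) holds with $L=e^3\kappa$, and Lemma 2 applies with $T=e^3\kappa^2/\sigma$. For $j\in\mathcal N_u$, abbreviate $p_j=p_j^{\mathcal N_u}$.

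Let $S,B\subseteq[N]$ have size $k$ and meet every $\mathcal N_u$. Parametrize the profiles with support $S$ by dropping one coordinate per player. For $v\in\mathbb R^\kappa$, consider the map between $k$-dimensional spaces

$$
\Psi(z,v)=\big(v_u-\log\mu_j(z)\big)_{u\in[\kappa],\,j\in B_u}.
$$

Its absolute Jacobian determinant $J(z)$ does not depend on $v$. Every entry of the Jacobian matrix is at most $2/\sigma$ in absolute value, so

$$
J(z)\le(2\sqrt k/\sigma)^k. \tag{9}
$$

**Lemma 4.** *Suppose the sizes $|B_u|$ are a permutation of the sizes $|S_u|$. The expected number of profiles with support $S$ at which every strategy in $B$ is a best response equals*

$$
\mathbb E_z\Big[J(z)\prod_{j\in B}p_j(z)\Big],
$$

*where $z$ is uniform among the profiles with support $S$.*

**Counting equilibria.** Equilibria correspond to $B=S$. Fix the sizes $k_u=|S_u|$. Each support has $\prod_uk_u!$ orderings within players, and the weights of a uniform profile are exchangeable within players. Apply Lemma 2 for each value of the weights, with $K_a=\mathcal N_u$ for the positions of player $u$. The sum of $1/\prod_uk_u!$ over all size vectors with total $k$ is at most $\kappa^k/k!$. Hence

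$$
\mathbb EX_k\le\Big(\frac{2\sqrt k}\sigma\Big)^k\frac{\kappa^k}{k!}\,e^kT^{CT^2}\le\Big(\frac{2e^2\kappa}{\sigma\sqrt k}\Big)^kT^{CT^2}.
$$

Theorem 2 follows from (6) and Markov's inequality.

**Counting pivots.** Let $\kappa=2$, and let $X_k'$ count the profiles that satisfy (4) with $|S|=k$. Lemma 4 applies to each such pair $(S,B)$.

Fix the player who owns $j$, and the numbers $s_1,s_2$ of elements of $S\setminus\{\ell\}$ owned by the two players. We use Lemma 2 with $k+1$ positions:

- The $k-1$ elements of $S\setminus\{\ell\}$ are treated as before.
- The position of $\ell$ has $K_a=\{\ell\}$. It contributes its weight to $z$ and the factor $1$ to the product.
- The position of $j$ has weight zero, and $K_a$ is its owner's strategy set. It contributes only the factor $p_j(z)$.

The product in Lemma 2 is then exactly $\prod_{i\in B}p_i(z)$. There are two choices for the owner of $j$, and $\sum_{s_1+s_2=k-1}1/(s_1!s_2!)=2^{k-1}/(k-1)!$. Therefore

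$$
\mathbb EX_k'\le\Big(\frac{2\sqrt k}\sigma\Big)^k\frac{2^k}{(k-1)!}\,e^{k+1}T^{CT^2}\le\Big(\frac{4e^3}{\sigma\sqrt k}\Big)^kT^{CT^2}.
$$

By (6), this is at most $2^{-k}(1/\sigma)^{C/\sigma^2}$ for a larger $C$. The algorithm makes at most $2+\sum_kX_k'$ pivots, at total cost $O\big(N+\sum_k(Nk+k^3)X_k'\big)$. Taking expectations proves Theorem 3. ∎

### 5.6 Proof of Lemma 4

The shocked payoff of $j$ is $\sigma(\log\mu_j(z)+G_j)$. So all strategies in $B$ are best responses exactly when there is a $v$ with $G_j\le v_u-\log\mu_j(z)$ for all $u$ and $j\in\mathcal N_u$, with equality on $B$. This $v$ is determined by $z$ and $G$.

Put $\Lambda_u=\sum_{j\in\mathcal N_u}\mu_j$. As in Lemma 1, the area formula gives the expected count

$$
\iint J(z)\prod_{j\in B}\mu_j(z)\prod_u\exp\big(-|B_u|v_u-e^{-v_u}\Lambda_u(z)\big)\,dv\,dz.
$$

The integral over $v_u$ equals $(|B_u|-1)!\,\Lambda_u^{-|B_u|}$, which turns each $\mu_j$ into $p_j$. Finally, $\prod_u(|B_u|-1)!=\prod_u(|S_u|-1)!$ is the reciprocal of the volume of the domain of $z$. ∎

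### 5.7 Proof of Theorem 4

We construct a random game whose logit response map $z\mapsto p(z)$ has a high-dimensional family of approximate fixed points. Let $D=\lfloor1/(4e\sigma^2)\rfloor$ and $\tau=\sqrt{eD}$. For $i,j\in[n]$, draw independently $\phi_i,\psi_j\sim N(0,I_D)$ and $W_{ij}$ uniform on $[-1,1]$. Set

$$
M_{ij}=\tau\Big(\sin\frac{\langle\phi_i,\psi_j\rangle}{\sqrt D}+W_{ij}\Big).
$$

Both players receive $\sigma M_{ij}$, which lies in $[-1,1]$.

We count the equilibria $(x,y)$ in which each player uses $D$ strategies. When both supports are $[D]$, the Jacobian in Lemma 4 splits into two blocks and equals $\det(M')^2$, where

$$
M'_{ij}=M_{ij}-M_{iD}-M_{Dj}+M_{DD},\qquad i,j<D.
$$

Average over the game, multiply by the number $\binom nD^2$ of supports, and let $n\to\infty$. By the law of large numbers and bounded convergence, the expected count tends to $H/(D!)^2$, where

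$$
H=\mathbb E\bigg[\det(M')^2\prod_{i\le D}\frac{e^{(My)_i}}{Z(y,\psi)}\prod_{j\le D}\frac{e^{(M^\top x)_j}}{Z(x,\phi)}\bigg].
$$

Here $x$ and $y$ are uniform on the simplex in $\mathbb R^D$. The normalizer is $Z(y,\psi)=\mathbb E[e^{(My)_0}\mid y,\psi]$ for a fresh row $0$ with $\phi_0\sim N(0,I_D)$, and $Z(x,\phi)$ is defined symmetrically.

We bound $H$ by a change of measure. Under $\nu$, first draw $\theta\sim N(0,D^{-2/3}I_D)$, and then draw the $2D$ vectors $\phi_i,\psi_j$ independently from $N(\theta,I_D)$. The laws of $W,x,y$ and the function $Z$ are unchanged. Put $\rho=\|\theta\|_2^2$, so that $\mathbb E\rho=D^{1/3}$ and $\mathbb E\rho^3\le15D$.

In each of the $D$ coordinates, the $2D$ vectors have joint covariance $I+D^{-2/3}\mathbf 1\mathbf 1^\top$ under $\nu$. Their relative entropy with respect to the original law is therefore

$$
\mathrm{KL}=D\,\mathbb E\rho-\frac D2\log(1+2D^{1/3}).
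$$

Jensen's inequality and symmetry give

$$
\log H\ge\underbrace{\mathbb E_\nu\log\det(M')^2}_{U_1}+2D\Big(\underbrace{\mathbb E_\nu M_{11}}_{U_2}-\underbrace{\mathbb E_\nu\log Z(y,\psi)}_{U_3}\Big)-\mathrm{KL}. \tag{10}
$$

**Bounding $U_1$.** Condition on everything except the $W_{ij}$ with $i,j<D$. The rows of $M'/\tau$ are then independent and uniform on translates of $[-1,1]^{D-1}$.

Ball (1989) proved that a section of the unit cube of codimension $r$ has volume at most $2^{r/2}$. Hence the projection of a row onto any fixed $r$-dimensional subspace has density at most $1$. The length of this projection is below $t\sqrt r$ with probability at most $(5t)^r$, so its expected logarithm is at least $\frac12\log r-O(1)$.

The absolute determinant is the product of the distances from each row to the span of the preceding rows. Using $r=D-1,\dots,1$, we get

$$
U_1\ge(D-1)\log\tau^2+\log(D-1)!-O(D)\ge2D\log D-O(D).
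$$

**Bounding $U_2$.** For independent $\phi,\psi\sim N(\theta,I_D)$, a Gaussian integral gives

$$
\mathbb Ee^{\mathrm it\langle\phi,\psi\rangle}=(1+t^2)^{-D/2}\exp\Big(\frac{\mathrm it\rho}{1-\mathrm it}\Big).
$$

Taking the imaginary part at $t=D^{-1/2}$,

$$
\mathbb E_\nu[M_{11}\mid\theta]=\sqrt e\,(1+1/D)^{-D/2}\cdot e^{-\rho/(D+1)}\sqrt D\,\sin\frac{\sqrt D\,\rho}{D+1}.
$$

The factor before the dot lies in $[1,\sqrt e]$. Since $\sin t\ge t-t^3/6$ and $e^{-t}\ge1-t$ for $t\ge0$, the expression is at least $\rho-(\rho+\rho^2+\rho^3)/D$. Thus $U_2\ge\mathbb E\rho-O(1)$.

**Bounding $U_3$.** Given $\theta$ and $\phi_0$, the entries $M_{0j}$ are independent, lie in $[-2\tau,2\tau]$, and have mean

$$
\bar M(\phi_0)=\tau\,e^{-\|\phi_0\|_2^2/(2D)}\sin\frac{\langle\phi_0,\theta\rangle}{\sqrt D}.
$$

Hoeffding's lemma gives

$$
\mathbb E_\nu[Z(y,\psi)\mid\theta,y]\le e^{2\tau^2\|y\|_2^2}\ \mathbb E_{\phi_0}e^{\bar M(\phi_0)}.
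$$

Let $\chi$ be the squared norm of the component of $\phi_0$ orthogonal to $\theta$. It is chi-squared with $D-1$ degrees of freedom and is independent of $\langle\phi_0,\theta\rangle$. The function $\bar M$ is odd, and $|\bar M(\phi_0)|\le e^{(1-\chi/D)/2}|\langle\phi_0,\theta\rangle|$. For fixed $\theta$, it follows that

$$
\begin{aligned}
\mathbb Ee^{\bar M}=\mathbb E\cosh\bar M&\le\mathbb E\exp\Big(\frac\rho2e^{1-\chi/D}\Big)\le e^{\rho/2}\,\mathbb Ee^{\rho(1-\chi/D)_+}\\
&\le e^{\rho/2}\Big(1+e^\rho(1+2\rho/D)^{-(D-1)/2}\Big)\le2e^{\rho/2+(\rho+\rho^2)/D}.
\end{aligned}
$$

We used $e^t\le1+2t_+$ for $t\le1$, and $\log(1+t)\ge t-t^2/2$ for $t\ge0$. Since $\mathbb E\|y\|_2^2=2/(D+1)$, Jensen's inequality yields $U_3\le\frac12\mathbb E\rho+O(1)$.

Substitute the three bounds into (10). The terms $D\,\mathbb E\rho$ cancel, and $\log(D!)^2\le2D\log D$. We obtain

$$
\log\frac H{(D!)^2}\ge\frac D6\log D-O(D).
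$$

For large $n$, some realization of the game therefore has at least $D^{D/6}e^{-O(D)}$ equilibria in expectation over the shocks. As $D=\Theta(\sigma^{-2})$, the theorem follows. ∎

## 6. Conclusion and Future Work

Randomizing the weights of an $\ell_1$ penalty makes every bounded stationary point exactly sparse, with no convexity assumption. For general-sum games with one shock per strategy, the same argument determines the worst-case expected number of equilibria up to a constant in the exponent. It also gives the Lemke–Howson algorithm a smoothed running time whose exponent is conditionally optimal.

Two questions remain open. The upper and lower bounds on the support size differ by logarithmic factors. In addition, our lower bound on the running time rests on a complexity hypothesis. It would be interesting to construct games on which the shocked Lemke–Howson path has length $\exp\Omega(\sigma^{-2})$ unconditionally.

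## Appendix A. Proof of Theorem 5

We dominate the standard Gaussian density $\varphi$ by a mixture of shifted Gumbel densities. Let $s=c/\sqrt{\log N}\le1/4$, and let $q$ be the density of $sG$ for a standard Gumbel $G$. Its moment generating function is $\Gamma(1-st)$ for $t<1/s$.

The function $f(u)=1/\Gamma(1-u)$ is entire of order one and $f(0)=1$, so $|f(u)-1|\le C|u|e^{|u|^2}$. With independent standard Gaussians $\xi,\xi'$, define

$$
\eta(x)=\varphi(x)\,\mathbb Ef\big(s(x+\mathrm i\xi)\big),
$$

which is real by symmetry. Since $\xi'+\mathrm i\xi$ is rotationally invariant, the mean value property gives

$$
\int e^{tx}\eta(x)\,dx=e^{t^2/2}\,\mathbb Ef\big(s(t+\xi'+\mathrm i\xi)\big)=e^{t^2/2}f(st).
$$

Hence $\int\eta=1$, and comparing moment generating functions shows that $\eta*q=\varphi$.

The growth bound on $f$ gives $|\eta(x)/\varphi(x)-1|\le Cs(1+|x|)e^{s^2x^2}$. For small $c$, this implies that $\eta\ge0$ on $|x|\le c_1/s$, where $c_1$ is an absolute constant. It also implies

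$$
\int\eta_-\le Ce^{-c_1^2/(4s^2)}\le1/N.
$$

Thus $\varphi\le\eta_+*q$ with $\int\eta_+\le1+1/N$.

Taking products, the standard Gaussian law on $\mathbb R^N$ is at most $e$ times the law of $\beta+sG$, where $G$ is a Gumbel vector and $\beta$ is independent of $G$. Condition on $\beta$, and absorb $\sigma\beta$ into $F$ or into the bonuses $b_j$. This does not affect (5). The bounds on $\mathbb EX_k$ and $\mathbb EX_k'$ therefore hold at scale $s\sigma$, with an extra factor $e$. ∎

## Appendix B. Proof of Theorem 6

Let $a=L\sqrt k$ and $\widetilde F(z)=F(z)+az$. This map is strongly monotone, so the corresponding problem (3) has at most one solution in $\mathcal Z$. The integrals of Lemma 1 for $\widetilde F$ therefore sum to at most $1$. We compare them with the integrals for $F$.

Since $\widetilde\mu_j=\mu_je^{-az_j/\sigma}$, we have $\widetilde\Lambda\le\Lambda$ and $\prod_{j\in S}\widetilde\mu_j\ge e^{-T\sqrt k}\prod_{j\in S}\mu_j$.

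Let $m=|S|\ge k$ and $Q=(\partial_iF_j)_{i,j\in S}$. Monotonicity gives $Q+Q^\top\succeq0$, and Hadamard's inequality gives $|\det Q|^{2/m}\le L^2m$. By Minkowski's determinant inequality,

$$
\det(Q+aI)^2\ge\det(Q^\top Q+a^2I)\ge\big(|\det Q|^{2/m}+a^2\big)^m\ge(1+k/m)^m(\det Q)^2\ge2^k(\det Q)^2.
$$

Hence $\sum_{m\ge k}\mathbb EX_m\le2^{-k/2}e^{T\sqrt k}$, which is at most $e^{-k/6}$ for $k\ge36T^2$. ∎

## Appendix C. Proof of Corollary 2

The bounds on the weights hold with probability at least $1-\delta$ by a union bound. Let $z_*=(w_*,\lambda_*)$ solve (2). Complementarity gives $\|\lambda_*\|_1=\|\lambda_*\|_2^2+\|w_*\|_1+\alpha\|w_*\|_2^2$, so $\|z_*\|_1=2\min\Phi$.

If $\widehat z$ solves (3), then (2), (3) and monotonicity yield

$$
\sum_j\gamma_j(z_{*j}-\widehat z_j)\ge\langle F(\widehat z)-F(z_*),\widehat z-z_*\rangle\ge0.
$$

Thus $\|\widehat z\|_1\le3\|z_*\|_1$ whenever the weights lie in $[\gamma/2,3\gamma/2]$.

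Apply Theorem 6 with $L=1$, $R=6\min\Phi$ and $k=\lceil36T^2\rceil$. Since $\min\Phi\ge1/2$, we have $T\ge6\log(2N/\delta)$, and the additional failure probability is at most $\delta$. ∎
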